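\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Storage Cost of a Constant Proximal Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal-proximal-gradient method (PPG) minimizes an average of $n$ Lipschitz convex functions on $\reals^d$ to accuracy $\eps$ with $\cO(n/\eps)$ proximal evaluations and a constant stepsize. To do so it stores $n$ vectors. We prove that this storage is necessary, up to a logarithmic factor. In high dimension, every randomized method that reaches a small accuracy $\eps$ while holding at most $cnd$ bits must use stepsizes $\gamma_s$ with $\sum_s\gamma_s^{-1/2}\ge c\,\eps^{-3/2}$. The method may be nonlinear and adaptive, and its computation is unlimited.

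With a constant stepsize, small storage therefore slows the rate from $1/k$ to $1/k^{2/3}$, and the rate $1/k$ returns only when the stepsizes diminish like $1/k$. We attain these exponents with a method that stores a fixed number of vectors.
\end{abstract}

\section{Introduction}

Methods for large sums of non-differentiable functions tend to pay one of two prices. Incremental and smoothing methods keep a few vectors, but their stepsizes shrink with the target accuracy. Splitting methods such as ADMM keep the stepsize fixed, but they maintain a vector for every term. This paper shows that a fast method must pay one of the two.

Consider the problem
\begin{equation}\label{eq:prob}
\mbox{minimize}\quad F(x)=\frac1n\sum_{i=1}^n g_i(x),
\end{equation}
where $x\in\reals^d$, each $g_i$ is convex and $1$-Lipschitz, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le1$. We write $F^\star=F(x^\star)$. The functions are accessed through
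\[
\prox_{\gamma g_i}(p)=\argmin_x\Big\{\gamma g_i(x)+\frac12\|x-p\|^2\Big\},
\]
and we call $\gamma>0$ the stepsize. On this problem, the proximal-proximal-gradient method of Ryu and Yin \cite{ppg} reads
\begin{equation}\label{eq:ppg}\tag{PPG}
\begin{aligned}
x^{k+1/2}&=\textstyle\frac1n\sum_{i=1}^n z_i^k\\
x_i^{k+1}&=\prox_{\alpha g_i}(2x^{k+1/2}-z_i^k)\\
z_i^{k+1}&=z_i^k+x_i^{k+1}-x^{k+1/2}.
\end{aligned}
\end{equation}
Its averaged iterates converge at the rate $\cO(1/k)$ for every fixed $\alpha>0$.

\head{Storage and stepsize.}
Ryu and Yin make two separate points about their method. They name the constant stepsize as its main advantage. They also argue informally that its $\cO(nd)$ storage is hard to reduce, because a certificate of optimality consists of $n$ subgradients. But a method need not hold a certificate, and smoothing solves \eqref{eq:prob} with a few vectors and a tiny stepsize. We therefore ask about the two points together:
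\begin{quote}
\emph{How small must the stepsizes be if a method is to do without the storage of PPG?}
\end{quote}

\head{The answer.}
A method with at most $cnd$ bits needs $\sum_s\gamma_s^{-1/2}\ge c\,\eps^{-3/2}$. For stepsize $1$, high dimension, and $\eps\le c/n^2$, the resulting picture is the following.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Bits stored&Proximal evaluations&\\\hline
$\cO(d\log(1/\eps))$&$\cO(n\,\eps^{-3/2}\log^2(1/\eps))$ suffice&Theorem~\ref{thm:small}\\\hline
$cnd$&$c\,\eps^{-3/2}$ are necessary&Theorem~\ref{thm:lower}\\\hline
$\cO(nd\log(1/\eps))$&$\cO(n\,\eps^{-1})$ suffice&Theorem~\ref{thm:ppg}\\\hline
\end{tabular}
\end{center}
Thus the exponent of $\eps$ does not improve gradually with storage. It stays at $3/2$ up to $cnd$ bits and then drops to $1$ within a logarithmic factor.

\head{Idea of the proof.}
We hide the solution at the end of a chain of about $1/(\sqrt n\,\eps)$ links and give each link to a random function. Each of these functions carries a \emph{lock}, whose key is a particular subgradient. A query that does not produce the key is answered by a decoy function that reveals no new link. To find one link, a method must open a constant fraction of all locks.

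A key can be stored, which is in effect what $z_i$ does. It can also be recomputed, with about $\sqrt{\alpha/(n\eps)}$ evaluations at stepsize $\alpha$. Recomputing it faster succeeds with probability only $e^{-\Omega(d)}$, and so $cnd$ bits cannot help with most of the keys. Multiplying links, locks, and evaluations gives $\sqrt\alpha\,\eps^{-3/2}$.

\head{Contribution of this work.}
The main contribution is Theorem~\ref{thm:lower}. To our knowledge, it is the first lower bound showing that storage proportional to $nd$ is needed by arbitrary algorithms, as opposed to a structured family of splitting schemes, and the first that ties storage to the proximal stepsize. The upper bounds use standard tools. We prove them to show that the exponents and the storage threshold are right.

\section{Relationship to other work}

\head{Minimal lifting.}
Ryu \cite{ryu} and Malitsky and Tam \cite{mt} proved that a frugal resolvent splitting of $n$ monotone operators needs $n-1$ stored vectors; see also \cite{mbg}. These are the closest earlier results. They concern fixed-point iterations built from linear combinations and one evaluation of each resolvent, and they rule out an exact encoding of the solution. They do not apply to methods with inner loops, varying parameters, nonlinear updates, or compressed state. Our bound covers all of these, holds already for Lipschitz convex functions, and quantifies the loss in rate.

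\head{Complexity of finite sums.}
Without a storage limit, Woodworth and Srebro \cite{ws16} showed that the randomized complexity of \eqref{eq:prob} is of order $n+\sqrt n/\eps$, up to logarithms, when $n\le\eps^{-2}$. Their upper bound rests on smoothing \cite{nesterov}, and so on stepsizes that vanish with $\eps$. Our chain of random directions shared among the functions follows their lower bound. The maximum of terms with decreasing offsets follows Nemirovski \cite{nem}.

\head{Memory--query tradeoffs.}
We use the bit model of \cite{ws19}. For a single function with a subgradient oracle, superlinear memory lower bounds were proved by Marsden et al.\ \cite{mssv} and strengthened in \cite{bzj,cp,mns}. That work concerns accuracies that are small in terms of $d$, where cutting-plane methods are the benchmark. Here $d$ may be arbitrarily large compared with $1/\eps$. In this regime a single function shows no such tradeoff, since the subgradient method is query-optimal and stores only a few vectors.

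\head{Borrowed techniques.}
Cutting a run into intervals and taking a union bound over memory states goes back to Borodin and Cook \cite{bc}. Reducing adaptive queries of a rotation-invariant matrix to a Krylov space with Gaussian starting vectors is the idea of Chewi et al.\ \cite{chewi}; see also \cite{ser}. The locks, the decoys, and the way they are combined are specific to this paper.

\section{Methods with limited storage}

An \emph{$(M,T)$-method}, with $T\ge2$, has a state $b_s\in\{0,1\}^M$, with $b_0=0$, and a random seed that it can read for free. For $s=1,\dots,T$ it does the following.
\begin{enumerate}
\item From the seed, $s$, and $b_{s-1}$, it chooses an index $i_s$, a stepsize $\gamma_s>0$, and a point $p_s\in\reals^d$.
\item It receives $\prox_{\gamma_sg_{i_s}}(p_s)$ exactly.
\item From the seed, $s$, $b_{s-1}$, and this answer, it computes $b_s$.
\end{enumerate}
The output $\hat x$ is a function of the seed and $b_T$. All of these maps are arbitrary Borel functions, so only the information carried from one query to the next is charged. The method is \emph{$\eps$-accurate} if, on every instance of \eqref{eq:prob}, $F(\hat x)-F^\star\le\eps$ with probability at least $1/2$.

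\head{Scaling.}
Suppose instead that the $g_i$ are $B$-Lipschitz and $\|x^\star\|\le R$. Passing to $g_i(Rx)/(BR)$ restores our normalization. It replaces $\eps$ by $\eps/(BR)$ and each stepsize $\gamma$ by $\gamma B/R$.

\section{Complexity bounds}

We state the results here and prove them in Section~\ref{s:proofs}.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $0<\eps\le c/n^2$, and $d\ge C(T+1/\eps)^5$. For every $(M,T)$-method with $M\le cnd$, there is an instance of \eqref{eq:prob} on which, with probability at least $4/5$,
\begin{equation}\label{eq:main}
F(\hat x)-F^\star>\eps
\qquad\text{or}\qquad
\sum_{s=1}^T\frac1{\sqrt{\gamma_s+n\eps}}\ge\frac{c}{\eps^{3/2}}.
\end{equation}
\end{theorem}

The theorem does not restrict the stepsizes, and they may depend on earlier answers. Because of the term $n\eps$, a few extremely small stepsizes cannot satisfy \eqref{eq:main}. If all stepsizes are at least $\alpha$, then an $\eps$-accurate method needs
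\[
T\ge c\sqrt{\alpha+n\eps}\;\eps^{-3/2}.
\]
As $\alpha\to0$ this has the order $\sqrt n/\eps$ found in \cite{ws16}. For $\alpha=1$ it exceeds the cost of PPG by a factor of order $1/(n\sqrt\eps)$.

\subsection{Upper bounds}

\begin{theorem}\label{thm:ppg}
Let $0<\eps\le1/2$. PPG with $\alpha=1$ and rounded iterates is a deterministic $\eps$-accurate method with $M=\cO(nd\log(n/\eps))$ and $T=\cO(n/\eps)$.
\end{theorem}

\begin{theorem}\label{thm:small}
Let $0<\eps\le1/2$ and $\eps\le\alpha\le1$. There is a deterministic $\eps$-accurate method that uses only the stepsize $\alpha$ and has
\[
M=\cO(d\log(n/\eps)),\qquad T=\cO\big(n\sqrt\alpha\,\eps^{-3/2}\log^2(1/\eps)\big).
\]
\end{theorem}

Under the assumptions of Theorem~\ref{thm:lower}, this method satisfies $M\le cnd$ once $n$ exceeds a constant multiple of $\log(1/\eps)$. When $n$ is also polylogarithmic in $1/\eps$, Theorems~\ref{thm:lower} and~\ref{thm:small} agree up to logarithmic factors for every $\alpha\in[\eps,1]$. For larger $n$ they differ by a further factor of at most $n$, which we have not removed.

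\section{Applications}

\head{Diminishing stepsizes.}
The bounds determine the exponent for every polynomial stepsize schedule.

\begin{corollary}\label{cor}
Let $n\ge3$, $\eps\le c/n^2$, $d\ge C\eps^{-8}$, and $0\le a\le1$, with suitable absolute constants $c,C>0$. Consider $\eps$-accurate methods whose stepsizes satisfy $\gamma_s\ge s^{-a}$. If $M\le cnd$, then
\[
T\ge c\,\eps^{-3/(2+a)}.
\]
Conversely, there is such a method with $M=\cO(d\log(1/\eps))$ and $T=\cO(n\,\eps^{-3/(2+a)}\log^2(1/\eps))$.
\end{corollary}

In terms of the number of evaluations, the best exponent with small storage is $T^{-2/3}$ for constant stepsizes, $T^{-5/6}$ for $\gamma_s=1/\sqrt s$, and $T^{-1}$ for $\gamma_s=1/s$.

\head{Compressed or partial state.}
One might try to shrink PPG by sketching $z_1,\dots,z_n$, by keeping only some of them, or by using stateless workers with a modest server. By Theorem~\ref{thm:lower}, any such scheme with stepsize $1$ that uses at most $cnd$ bits in total loses the $\cO(1/k)$ guarantee, however it is designed.

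\section{Proofs}\label{s:proofs}

We use two elementary facts. For a closed convex proper $h$ with conjugate $h^*$, Moreau's identity gives
\begin{equation}\label{eq:moreau}
\prox_{\gamma h}(p)=p-\gamma q,\qquad
q=\argmin_{q'}\Big\{h^*(q')+\frac\gamma2\|q'\|^2-\langle p,q'\rangle\Big\},
\end{equation}
and $q\in\partial h(p-\gamma q)$. Next, by comparing the two minimization problems,
\begin{equation}\label{eq:touch}
\text{if $h\le g$ and $h=g$ at $\prox_{\gamma h}(p)$, then $\prox_{\gamma g}(p)=\prox_{\gamma h}(p)$.}
\end{equation}

\subsection{The hard problem}

By scaling, it suffices to prove Theorem~\ref{thm:lower} with $9$-Lipschitz functions and $\|x^\star\|\le2$. We write points as $(y,w)\in\reals^{d-D}\times\reals^D$ with $D=\lfloor d/2\rfloor$, and we set
\begin{gather*}
m=\lfloor n/3\rfloor,\qquad K=\Big\lfloor\frac{\sqrt m}{4n\eps}\Big\rfloor,\qquad
\tau=\sqrt{m/K},\qquad \beta=\tau/\sqrt K,\\
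\eta=\frac1{14mK^{3/2}},\qquad\lambda_0=8\beta,\qquad\kappa=4000.
\end{gather*}
Then $m\ge n/5$ and $4n\eps\le\beta\le8n\eps$. Taking $c$ small makes $K/m^{3/2}$ larger than any given constant, and in particular $\tau\le1$. The \emph{price} of a query with stepsize $\gamma$ is
\[
\pi(\gamma)=\sqrt{\frac{\kappa\lambda_0}{\lambda_0+\gamma}}.
\]

\head{The locks.}
Let $L=T^2$, and let $C_L$ be the Chebyshev polynomial of degree $L$. For each of the $2T$ values $a\in\{0,\frac1{2T},\dots,\frac{2T-1}{2T}\}$, the set
\[
X_a=\{x\mid C_L(2x-1)=a\}
\]
consists of $L$ points of $(0,1)$. Let $X$ be the union of these sets, so that $N=|X|=2T^3$, and put $\lambda_x=\lambda_0(1+\kappa/x)$ for $x\in X$.

Split $\reals^D$ into orthogonal subspaces $E_x$, $x\in X$, of dimension $\lfloor D/(2N)\rfloor$ each, and a remainder $E_0$ of dimension at least $D/2$. Let $W$ act as $\lambda_0$ on $E_0$ and as $\lambda_x$ on $E_x$. Fix a unit vector $u$ whose components satisfy $\|u_0\|^2=15/16$ and $\|u_x\|^2=1/(16N)$. Define
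\begin{align*}
\psi(w)&=\max\big\{\langle q,w\rangle-\tfrac12(q-u)^TW(q-u)\;\big|\;\|q\|\le1\big\},\\
\chi(w)&=\max\big\{\langle q,w\rangle-\tfrac12(q-u)^TW(q-u)\;\big|\;\|q\|\le1,\ \langle u,q\rangle\le\tfrac12\big\}.
\end{align*}
Both functions are convex and $1$-Lipschitz. Since $W\succeq\lambda_0I$, and $\langle u,q\rangle\le1/2$ forces $\|q-u\|\ge1/2$, we have
\begin{equation}\label{eq:bonus}
\chi\le\psi,\qquad\psi(0)=0,\qquad\chi(0)\le-\beta.
\end{equation}
For $i=1,\dots,2m$, let $\psi_i(w)=\psi(U_i^Tw)$ and $\chi_i(w)=\chi(U_i^Tw)$, where the $U_i$ are independent Haar-distributed orthogonal matrices.

Consider a query with index $i\le2m$, stepsize $\gamma$, and point $(p_y,p_w)$. Put $\tilde p=U_i^Tp_w$ and write $\prox_{\gamma\psi}(\tilde p)=\tilde p-\gamma q$. The optimality condition in \eqref{eq:moreau}, with a multiplier for the ball constraint, gives
\begin{equation}\label{eq:q}
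\|q\|\le1,\qquad q=(W+\rho I)^{-1}(\tilde p+Wu)\quad\text{for some }\rho\ge\gamma.
\end{equation}
The query \emph{opens lock $i$} if $\langle u,q\rangle>1/2$. Otherwise it is \emph{closed}.

\head{The chain.}
Let $e_1,\dots,e_K$ be a uniformly random orthonormal family in $\reals^{d-D}$, and write $y_l=\langle e_l,y\rangle$. Link $l\in\{1,\dots,K-1\}$ has an \emph{owner} $o_l$, which is uniform on $\{1,\dots,m\}$ for odd $l$ and on $\{m+1,\dots,2m\}$ for even $l$. The owners, the family $(e_l)$, and the $U_i$ are all independent. For $i\le2m$ and $j,k\le K$, define $\omega(y)=8(\|y\|-1)$ and
\begin{align*}
\ell_{i,j}(y)&=\tau\sum_{l<j,\ o_l=i}|y_l-y_{l+1}|-3\tau\eta j,\\
G_i^k(y)&=\max\Big\{\omega(y),\ \max_{1\le j\le k}\ell_{i,j}(y)\Big\},\\
H_i^k(y)&=\max\Big\{\omega(y),\ \max_{1\le j\le k}\big(\ell_{i,j}(y)+\tau|y_j|\big)\Big\},\\
g_i^k(y,w)&=\max\big\{H_i^k(y)+\chi_i(w),\ G_i^k(y)+\psi_i(w)\big\}.
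\end{align*}
These functions are convex and nondecreasing in $k$, and $G_i^k\le H_i^k$. Apart from $U_i$, the function $g_i^k$ depends only on $e_1,\dots,e_k$ and $o_1,\dots,o_{k-1}$. The function $H_i^k$ is the decoy. The hard instance is
\[
g_i=g_i^K\quad(i\le2m),\qquad
g_i(y,w)=\frac{2m\|w\|-\tau y_1}{n-2m}\quad(i>2m).
\]

\begin{lemma}\label{lm:closed}
For a closed query to index $i$ and any $k$,
\[
\prox_{\gamma g_i^k}(p_y,p_w)=\big(\prox_{\gamma H_i^k}(p_y),\ \prox_{\gamma\psi_i}(p_w)\big).
\]
\end{lemma}
\begin{proof}
The vector $q$ satisfies the extra constraint in the definition of $\chi$, so it also solves \eqref{eq:moreau} for $h=\chi$. Hence $\chi_i$ and $\psi_i$ have the same proximal point $w$. They also have the same value at $w$, since $q$ attains both maxima. The right-hand side is therefore the proximal point of the separable function $H_i^k+\chi_i\le g_i^k$. Equality holds at this point because $G_i^k\le H_i^k$. Now apply \eqref{eq:touch}.
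\end{proof}

Let $\mathcal A$ be the event that no index owns more than $3K/m$ links. The number of links of one index is binomial with mean at most $K/(2m)$. By the Chernoff bound, $\PP(\mathcal A^c)\le2m\,2^{-3K/m}\le1/20$. We say that $y$ is \emph{$k$-blind} if $|y_l|\le\eta\|y\|/2$ for all $l>k$.

\begin{lemma}\label{lm:chain}
On $\mathcal A$, the following hold.
\begin{enumerate}
\item Every $g_i$ is $9$-Lipschitz, and $F$ has a minimizer of norm at most $2$.
\item If $y$ is $k$-blind for some $k<K$, then $F(y,w)-F^\star>\eps$ for all $w$.
\item If $y$ is $k$-blind, then $H_i^K(y)=H_i^k(y)$. If moreover $k=K$ or $o_k\ne i$, then $G_i^K(y)=G_i^k(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Links with the same owner involve disjoint pairs of directions. So $\ell_{i,j}$ is Lipschitz with constant $\tau\sqrt{6K/m}=\sqrt6$, and $\ell_{i,j}+\tau|y_j|$ with constant less than $4$. This gives the Lipschitz claim for $i\le2m$, and the other functions are $3$-Lipschitz. It also shows that $G_i^k(y)=H_i^k(y)=\omega(y)\ge4\|y\|$ whenever $\|y\|\ge2$.

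For $i\le2m$, the function $g_i$ is $1$-Lipschitz in $w$. Together with \eqref{eq:bonus}, this gives
\begin{equation}\label{eq:Flow}
nF(y,w)\ge nF(y,0)\ge\sum_{i\le2m}G_i^K(y)-\tau y_1 .
\end{equation}
The right-hand side is positive when $\|y\|\ge2$. At $y^\circ=K^{-1/2}\sum_le_l$ we have $G_i^K=0$ and $H_i^K\le\beta$. So \eqref{eq:bonus} gives $g_i(y^\circ,0)=0$ for $i\le2m$, and $nF(y^\circ,0)=-\beta$. This proves part 1 and shows that $nF^\star\le-\beta$.

For part 2, suppose first that $\|y\|<2$, so that $|y_K|\le\eta$. Using $G_i^K\ge\ell_{i,K}$ in \eqref{eq:Flow}, we get
\[
nF(y,w)\ge\tau\sum_{l<K}|y_l-y_{l+1}|-\tau y_1-6mK\tau\eta\ge-7mK\tau\eta=-\beta/2.
\]
The bound $nF\ge-\beta/2$ also holds when $\|y\|\ge2$. Thus $F(y,w)-F^\star\ge\beta/(2n)\ge2\eps$.

Part 3 is immediate when $\|y\|\ge2$. Otherwise $|y_l|\le\eta$ for $l>k$. For $j>k$, each link $l$ with $k\le l<j$ contributes at most $2\tau\eta$ to $\ell_{i,j}$, apart from a term $\tau|y_k|$ when $o_k=i$. Meanwhile the offset grows by $3\tau\eta(j-k)$. Hence
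\[
\ell_{i,j}(y)+\tau|y_j|\le\ell_{i,k}(y)+\tau|y_k|\,\mathbf 1[o_k=i],
\]
which gives both claims.
\end{proof}

\subsection{The cost of opening locks}

The next lemma says that a cheap rational function that vanishes at $0$ is much larger on half of the spectrum of $W$, in geometric mean, than it is at $\lambda_0$.

\begin{lemma}\label{lm:rational}
Let $1\le t\le T$, and let $\rho_1,\dots,\rho_t>0$ satisfy $\sum_s\pi(\rho_s)\le1$. Let $f(\lambda)=h(\lambda)/\prod_s(\lambda+\rho_s)$, where $h$ is a polynomial of degree at most $t$ with $h(0)=0$. Then there is a set $X'\subset X$ with $|X'|=N/2$ such that
\[
\Big(\prod_{x\in X'}|f(\lambda_x)|\Big)^{2/N}\ge\kappa e^{-2}|f(\lambda_0)|.
\]
\end{lemma}
\begin{proof}
We may assume $h(\lambda_0)\ne0$. Put $\delta_s=\pi(\rho_s)^2$. Then
\[
\frac{f(\lambda_x)}{f(\lambda_0)}=\frac{P(x)}{\prod_s(x+\delta_s)},\qquad
P(x)=\frac{x^t\,h(\lambda_0(1+\kappa/x))}{h(\lambda_0)}.
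\]
The polynomial $P$ is monic of degree $t$ and vanishes at $-\kappa$. Let $\xi_1,\dots,\xi_{t-1}\in\mathbb C$ be its other roots. Since $C_L$ has leading coefficient $2^{L-1}$, for every $\xi\in\mathbb C$ we have
\begin{equation}\label{eq:cheb}
\prod_{x\in X_a}|x-\xi|=2\cdot4^{-L}\,|C_L(2\xi-1)-a|.
\end{equation}

Call $a$ good if $|C_L(2\xi_j-1)-a|\ge1/(4T)$ for all $j$. The values of $a$ are $1/(2T)$ apart, so each root excludes at most one of them, and at least $T$ are good. For good $a$, \eqref{eq:cheb} gives
\[
\prod_{x\in X_a}|P(x)|\ge\kappa^L\Big(\frac{4^{-L}}{2T}\Big)^{t-1}.
\]
Next, $|C_L(-1-2\delta)|=\cosh(2L\operatorname{arcsinh}\sqrt\delta)\le e^{2L\sqrt\delta}$ for $\delta>0$. So \eqref{eq:cheb} and $\sum_s\sqrt{\delta_s}\le1$ give
\[
\prod_{x\in X_a}\prod_s(x+\delta_s)\le(4\cdot4^{-L})^te^{2L}.
\]
The ratio of these two products is at least $(4\kappa e^{-2})^L(8T)^{-T}$. Since $L=T^2$ and $T\ge2$, we have $(8T)^T\le4^L$, so the ratio is at least $(\kappa e^{-2})^L$. Take for $X'$ the union of $T$ good sets $X_a$.
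\end{proof}

We say that a sequence of queries opens lock $i$ \emph{cheaply} if it opens that lock, and its queries to index $i$, up to and including the first opening one, have total price at most $1$.

\begin{lemma}\label{lm:locks}
Fix the directions and the owners. Consider a deterministic adaptive procedure, with unlimited storage, that makes at most $T$ queries to the hard instance. The probability over $U_1,\dots,U_{2m}$ that it opens at least $m/4$ locks cheaply is at most $4^me^{-mD/8000}$.
\end{lemma}
\begin{proof}
\emph{Step 1: revealing the rotations.}
For $i\le2m$ we have $g_i(y,w)=\tilde g_i(y,U_i^Tw)$, where $\tilde g_i$ does not involve $U_i$. A query is answered by forming $\tilde p=U_i^Tp_w$, then $(y,\tilde w)=\prox_{\gamma\tilde g_i}(p_y,\tilde p)$, and then $U_i\tilde w$. We reveal $U_i$ only as these products require.

Let $S_i$ be the span of the earlier vectors $\tilde p$ and $\tilde w$ with index $i$. The history determines $U_i$ on $S_i$. By the invariance of Haar measure, given the history, the restrictions of the $U_i$ to $S_i^\perp$ are independent uniformly random isometries onto $(U_iS_i)^\perp$. So the component of the next $\tilde p$ orthogonal to $S_i$ has a known length and a uniformly random direction.

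Draw independent standard Gaussian vectors $\zeta_{i,1},\dots,\zeta_{i,2T}\in\reals^D$ in advance. At the $t$th query to index $i$, generate this direction by projecting $\zeta_{i,t}$ onto $S_i^\perp$ and normalizing. Generate the products $U_i\tilde w$ from separate randomness. This reproduces the law of the run, and it ensures that
\begin{equation}\label{eq:lazy}
\tilde p\in S_i+\operatorname{span}\{\zeta_{i,t}\}\quad\text{at the $t$th query to index $i$.}
\end{equation}

\emph{Step 2: a rare event.}
Fix $i$. For $x\in X\cup\{0\}$, let $Z_x$ be the span of the projections of $\zeta_{i,1},\dots,\zeta_{i,2T}$ onto $E_x$, and let $\sigma_x=\operatorname{dist}(u_x,Z_x)/\|u_x\|\le1$. The $\sigma_x$ are independent, and $\sigma_x^2$ has the $\mathrm{Beta}(a_x,T)$ distribution with $a_x=\frac12\dim E_x-T$. Hence
\[
\EE\,\sigma_x^{-a_x}=\prod_{j=0}^{T-1}\frac{a_x+j}{a_x/2+j}\le2^T.
\]
The $a_x$ with $x\in X$ are equal. Since $D$ exceeds a large multiple of $T^4$, we have $Na_x\ge D/8$ for $x\in X$, and $a_0\ge D/8$. Let $\mathcal B_i$ be the event that $\prod_{x\in X}\sigma_x<e^{-N}$ or $\sigma_0^2<0.99$. By Markov's inequality,
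\[
\PP(\mathcal B_i)\le2^{NT}e^{-D/8}+2^Te^{-D/1600}\le e^{-D/2000}.
\]
The events $\mathcal B_1,\dots,\mathcal B_{2m}$ are independent. It therefore suffices to show that lock $i$ is not opened cheaply outside $\mathcal B_i$, and then to take a union bound over sets of locks.

\emph{Step 3: the form of the answers.}
Number the queries to index $i$, up to and including the first opening one, by $t=1,2,\dots$. Let $\tilde p_t,q_t,\rho_t$ be as in \eqref{eq:q}. The subspace $Z=Z_0\oplus\bigoplus_{x\in X}Z_x$ contains every $\zeta_{i,t}$ and is invariant under every function of $W$. Define
\[
V_t=Z+\Big\{f(W)u\;\Big|\;f(\lambda)=\frac{h(\lambda)}{\prod_{s\le t}(\lambda+\rho_s)},\ \deg h\le t,\ h(0)=0\Big\}.
\]
These are increasing subspaces, with $V_0=Z$. Suppose that $S_i\subset V_{t-1}$ before query $t$. Then $\tilde p_t\in V_{t-1}$ by \eqref{eq:lazy}, and $q_t\in V_t$ by \eqref{eq:q}. If the query is closed, Lemma~\ref{lm:closed} gives $\tilde w=\tilde p_t-\gamma q_t\in V_t$, so $S_i\subset V_t$ afterwards. By induction, $q_t\in V_t$ for each of these queries.

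\emph{Step 4: cheap queries are closed.}
Suppose that $\mathcal B_i$ does not occur and that the first $t$ of these queries have total price at most $1$. Write $q_t=f(W)u+z$ with $z\in Z$. Since $\pi$ is decreasing, Lemma~\ref{lm:rational} applies to $f$ and gives a set $X'$. The component of $q_t$ in $E_x$ has norm at least $|f(\lambda_x)|\sigma_x\|u_x\|$, and $\|q_t\|\le1$. Therefore
\[
\frac2N\sum_{x\in X'}f(\lambda_x)^2\sigma_x^2\le32.
\]
The geometric mean of $\sigma_x$ over $X'$ is at least $e^{-2}$. By the AM--GM inequality and Lemma~\ref{lm:rational},
\[
|f(\lambda_0)|\le\sqrt{32}\,e^4/\kappa<0.1.
\]
The component of $q_t$ in $E_0$ is $f(\lambda_0)u_0+z_0$ with $z_0\in Z_0$, so $\|z_0\|\le1.1$. Since $\sigma_0^2\ge0.99$, we get $|\langle u_0,z_0\rangle|\le0.11$. Finally, $\|u-u_0\|=1/4$, and so
\[
\langle u,q_t\rangle\le0.1+0.11+0.25<1/2 .
\]
Thus query $t$ is closed.
\end{proof}

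\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the seed and run the method on the random instance. Besides $\mathcal A$, we use three events, each of which fails with probability at most $1/20$.

\emph{Storage does not help.}
Let $\mathcal A_1$ be the event that every interval of steps that opens at least $m/2$ distinct locks has total price greater than $m/4$. Suppose an interval starting at step $s$ violates this. Within the interval, at most $m/4$ indices receive total price greater than $1$. So the queries from step $s$ onward open at least $m/4$ locks cheaply.

For each fixed pair $(s,b)$, starting the method at step $s$ in state $b$ is a procedure of the kind considered in Lemma~\ref{lm:locks}. A union bound over these pairs gives
\[
\PP(\mathcal A_1^c)\le T\,2^M\,4^m\,e^{-mD/8000}\le1/20,
\]
since $mD\ge nd/15$, $M\le cnd$ with $c$ small, and $d$ is large.

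\emph{An idealized run.}
Run the method against a second oracle, which keeps a level $k$, initially $1$. If $k<K$ and the query opens lock $o_k$, the oracle first increases $k$ by one. It then answers a query to index $i\le2m$ with the proximal point of $g_i^k$. Other indices are answered truthfully. Let $\mathcal A_2$ be the event that, in this run, the $y$-part of every answer and of the output is $k$-blind, where $k$ is the level at that moment.

Condition on the owners and the $U_i$. The event that the level after a given step is $k$, and on this event the answer $(y,w)$, are determined by $e_1,\dots,e_k$. The same is true of the output. For $l>k$, the vector $e_l$ is conditionally uniform on a sphere of a subspace of dimension at least $d/2-K$. By Markov's inequality, $|y_l|>\eta\|y\|/2$ has conditional probability at most $4/(\eta^2(d/2-K))$. Since $m^2K^4\le\eps^{-4}$,
\[
\PP(\mathcal A_2^c)\le\frac{784\,(T+1)\,m^2K^4}{d/2-K}\le1/20.
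\]

On $\mathcal A\cap\mathcal A_2$, the idealized run equals the true run. We check this one query at a time, for $i\le2m$. If the query is closed, Lemma~\ref{lm:chain}(3) and \eqref{eq:touch} show that $H_i^k$ and $H_i^K$ have the same proximal point. The two answers then agree by Lemma~\ref{lm:closed}. If the query opens lock $i$, then the updated level satisfies $k=K$ or $o_k\ne i$, because consecutive links have different owners. By Lemma~\ref{lm:chain}(3), $g_i^k=g_i^K$ at the idealized answer, and \eqref{eq:touch} applies again.

\emph{Owners are hard to guess.}
For $k<K$, \emph{stage $k$} of the idealized run consists of the queries issued at level $k$, including the one that raises the level. Call the stage \emph{short} if it is completed after opening fewer than $m/2$ distinct locks.

Condition on the $U_i$, the directions, and $o_1,\dots,o_{k-1}$. These determine the earlier stages. They also determine the ordered list of distinct locks that the method would open if the level stayed at $k$. The stage is short only if $o_k$ is among the first $\lfloor m/2\rfloor$ entries of this list, which has conditional probability at most $1/2$. Let $\mathcal A_3$ be the event that at most $3(K-1)/4$ stages are short. By the Azuma--Hoeffding inequality, $\PP(\mathcal A_3^c)\le e^{-(K-1)/8}\le1/20$.

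\emph{Conclusion.}
Suppose that $\mathcal A,\mathcal A_1,\mathcal A_2,\mathcal A_3$ all hold. If the final level is less than $K$, Lemma~\ref{lm:chain}(2) gives $F(\hat x)-F^\star>\eps$. Otherwise all stages are completed and at least $(K-1)/4$ of them are not short. These are disjoint intervals of the true run, and each has price greater than $m/4$. Since $n\eps\le\lambda_0\le64n\eps$,
\[
\sum_{s=1}^T\frac1{\sqrt{\gamma_s+n\eps}}
\ge\frac1{\sqrt{\kappa\lambda_0}}\sum_{s=1}^T\pi(\gamma_s)
\ge\frac{m(K-1)}{128\sqrt{\kappa n\eps}}
\ge\frac{c}{\eps^{3/2}}.
\]
The last step uses $K-1\ge\sqrt m/(8n\eps)$ and $m\ge n/5$.

So for every seed, $\mathcal A$ and \eqref{eq:main} hold together with probability at least $4/5$ over the instance. Averaging over the seed, some instance in $\mathcal A$ satisfies \eqref{eq:main} with probability at least $4/5$ over the seed. This instance is admissible by Lemma~\ref{lm:chain}(1).
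\end{proof}

\subsection{The upper bounds}

A ball of radius $R$ in $\reals^d$ has a $\varrho$-net with at most $(1+2R/\varrho)^d$ points. So a vector of norm polynomial in $n/\eps$ can be stored in $\cO(d\log(n/\eps))$ bits, with an error that is any prescribed fixed power of $\eps/n$.

\begin{proof}[Proof of Theorem~\ref{thm:ppg}]
The rate is known \cite{ppg}, and we rederive it to make the constants explicit. Let $\|\vz\|_n^2=\frac1n\sum_i\|z_i\|^2$, and start from $\vz^0=0$. One iteration of PPG is a Douglas--Rachford map, which is nonexpansive in this norm \cite{lm}. It has the fixed point $z_i^\star=x^\star-\nu_i$, where $\nu_i\in\partial g_i(x^\star)$ and $\sum_i\nu_i=0$. Hence $\|\vz^k\|_n\le2\|\vz^\star\|_n\le3$.

Let $\mathbf x^\star=(x^\star,\dots,x^\star)$ and $v_i=2x^{k+1/2}-z_i^k-x_i^{k+1}\in\partial g_i(x_i^{k+1})$. Then
\begin{align*}
\frac1n\sum_ig_i(x_i^{k+1})-F^\star
&\le\frac1n\sum_i\langle v_i,x_i^{k+1}-x^\star\rangle\\
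&=\tfrac12\big(\|\vz^k-\mathbf x^\star\|_n^2-\|\vz^{k+1}-\mathbf x^\star\|_n^2-\|\vz^{k+1}-\vz^k\|_n^2\big).
\end{align*}
Let $\bar x$ and $\bar x_i$ be the averages of $x^{j+1/2}$ and $x_i^{j+1}$ over $j<k$. Then $\bar x_i-\bar x=z_i^k/k$. Summing and using convexity and the Lipschitz bound, we get
\[
F(\bar x)-F^\star\le\frac1{2k}+\frac3k\le\frac4k.
\]

Take $k=\lceil8/\eps\rceil$. Store $z_1,\dots,z_n$, the current $x^{j+1/2}$, and the running sum, each rounded with error at most $\varrho$. Rounding perturbs each iteration by $\cO(\varrho)$ in $\|\cdot\|_n$. By nonexpansiveness, it changes $\bar x$ by $\cO(k\varrho)$. So a small multiple of $\eps^2$ suffices for $\varrho$.
\end{proof}

For Theorem~\ref{thm:small}, let $\Phi$ be $\mu$-strongly convex with $\Lambda$-Lipschitz gradient and minimizer $x_\Phi$. With $\theta=\sqrt{\mu/\Lambda}$, Nesterov's method is
\begin{gather*}
y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac1\Lambda\nabla\Phi(y),\qquad
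v^+=(1-\theta)v+\theta y-\frac\theta\mu\nabla\Phi(y).
\end{gather*}
From any pair $(x,v)$, one step multiplies $V(x,v)=\Phi(x)-\Phi(x_\Phi)+\frac\mu2\|v-x_\Phi\|^2$ by at most $1-\theta$; see \cite[Chapter 4]{dst}.

\begin{lemma}\label{lm:nesterov}
If each step is computed with an error of norm at most $\varrho$ in $(x^+,v^+)$, then
\[
\sqrt{V_k}\le e^{-k\theta/2}\sqrt{V_0}+2\sqrt\Lambda\,\varrho/\theta .
\]
\end{lemma}
\begin{proof}
Since $\|\nabla V\|^2\le2\Lambda V$, the function $\sqrt V$ is $\sqrt\Lambda$-Lipschitz. So $\sqrt{V_{k+1}}\le(1-\theta/2)\sqrt{V_k}+\sqrt\Lambda\varrho$, and the claim follows by summing a geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\mu=\eps/2$, and define
\[
g_{i,\mu}(x)=\min_{x'}\Big\{g_i(x')+\frac{\|x'-x\|^2}{2\mu}\Big\},\qquad
\Phi(x)=\frac1n\sum_ig_{i,\mu}(x)+\frac\mu2\|x\|^2.
\]
We have $g_i-\mu/2\le g_{i,\mu}\le g_i$. Hence $\|x_\Phi\|\le\sqrt2$, and every $\mu$-optimal point of $\Phi$ is $\eps$-optimal for $F$. The function $\Phi$ is $\mu$-strongly convex with $(2/\mu)$-Lipschitz gradient. By Lemma~\ref{lm:nesterov}, $\cO(\eps^{-1}\log(1/\eps))$ steps from the origin suffice, provided that the gradients and the rounding are accurate to a suitable fixed power of $\eps$.

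It remains to compute $\nabla g_{i,\mu}(x)$ using only the stepsize $\alpha$. This gradient has norm at most $1$ and is the minimizer of $\Delta(q)=g_i^*(q)+\frac\mu2\|q\|^2-\langle x,q\rangle$. It is therefore also the minimizer of
\[
\Psi(v)=\min_q\Big\{\Delta(q)+\frac{\alpha-\mu}2\|q-v\|^2\Big\}.
\]
The function $\Psi$ has $(\alpha-\mu)$-Lipschitz gradient and is strongly convex with constant $\mu(\alpha-\mu)/\alpha\ge\mu/2$. By \eqref{eq:moreau},
\[
\nabla\Psi(v)=(\alpha-\mu)\Big(v-\frac{p-\prox_{\alpha g_i}(p)}\alpha\Big),\qquad p=x+(\alpha-\mu)v,
\]
which takes one query. Lemma~\ref{lm:nesterov}, applied to $\Psi$, gives the required accuracy after $\cO(\sqrt{\alpha/\eps}\,\log(1/\eps))$ queries.

We treat $i=1,\dots,n$ in turn and accumulate the sum. Only five vectors are stored: the outer pair, the inner pair, and the partial sum. By Lemma~\ref{lm:nesterov}, their norms are polynomial in $n/\eps$. The bounds on $M$ and $T$ follow.
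\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the lower bound we may assume $T\le\eps^{-3/2}$, so the dimension condition of Theorem~\ref{thm:lower} holds. With positive probability, the method is accurate and \eqref{eq:main} holds. Hence $T^{1+a/2}\ge\sum_s\gamma_s^{-1/2}\ge c\,\eps^{-3/2}$.

For the upper bound, discard $\lceil\eps^{-3/(2+a)}\rceil$ initial queries made with stepsize $1$. Then apply Theorem~\ref{thm:small} with $\alpha=\eps^{3a/(2+a)}\in[\eps,1]$, which is at least $s^{-a}$ for all later $s$.
\end{proof}

\section{Conclusion and future work}

PPG combines a constant stepsize with an $\cO(1/k)$ rate, and we showed that this combination requires $\Omega(nd)$ bits of storage. Below that threshold, the attainable accuracy is governed by $\sum_s\gamma_s^{-1/2}$, and a fixed number of vectors already gives the best exponent.

Two questions remain. The first is the dependence on $n$ between Theorems~\ref{thm:lower} and~\ref{thm:small}. The second concerns richer oracles. Our proof needs a dimension polynomial in $1/\eps$ and queries whose answers are proximal points. It would be useful to know whether a similar bound holds when function values are also returned, or in moderate dimension.

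\begin{thebibliography}{99}
\bibitem{bzj} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.
\bibitem{bc} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing}, 11, 1982.
\bibitem{cp} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{FOCS}, 2023.
\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem{dst} A.~d'Aspremont, D.~Scieur, and A.~Taylor. Acceleration methods. \emph{Foundations and Trends in Optimization}, 5, 2021.
\bibitem{lm} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM Journal on Numerical Analysis}, 16, 1979.
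\bibitem{mt} Y.~Malitsky and M.~K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Mathematical Programming}, 201, 2023.
\bibitem{mssv} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
\bibitem{mns} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{mbg} M.~Morin, S.~Banert, and P.~Giselsson. Frugal splitting operators: Representation, minimal lifting, and convergence. \emph{SIAM Journal on Optimization}, 34, 2024.
\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.
\bibitem{nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.
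\bibitem{ryu} E.~K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Mathematical Programming}, 182, 2020.
\bibitem{ppg} E.~K. Ryu and W.~Yin. Proximal-proximal-gradient method. arXiv:1708.06908, 2017.
\bibitem{ser} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{ws16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\bibitem{ws19} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.
\end{thebibliography}
\end{document}
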